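# How Many Different Votes Does It Take to Manipulate Nanson's and Baldwin's Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

With three candidates, a coalition that can manipulate Nanson's rule can do so with all its members casting the same vote. We show how far this fails with $m$ candidates. Suppose that a coalition wants its candidate to win outright, and can divide its weight freely but only among $s$ different votes. How much larger must it be, in the worst case, than an unrestricted coalition? For Nanson's rule the factor is $m^2/s^{3/2}$, up to logarithmic factors, when $s$ lies between suitable multiples of $\log m$ and $m/\log m$. A constant factor requires $\Omega(m)$ different votes, and $O(m\log m)$ suffice. To lose nothing, $\Theta(m^2)$ are necessary and sufficient. For Baldwin's rule, two different votes always achieve a factor of 3. The lower bounds for Nanson's rule hold with unweighted voters and need no complexity assumption.

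## Introduction

A coalition that wants to manipulate an election has two problems. It must find suitable votes, and it must get its members to cast them. Can it announce one ranking for everybody to copy? Will a few voting instructions do? If it cannot organize many factions, can it compensate by recruiting more members?

Narodytska, Walsh and Xia (2011) studied the first problem for Nanson's and Baldwin's rules, and proved it NP-hard even for one manipulator. Their one tractability theorem rests on an answer to the second: under Nanson's rule with three candidates, the manipulators lose nothing by voting identically. Their NP-hardness proof for four candidates and weighted votes uses just two different manipulating votes. This leaves open whether a few different votes always suffice, exactly or at the cost of a somewhat larger coalition.

We answer this question for both rules. The table gives the worst-case factor by which a coalition must grow when it is limited to $s$ different votes. The model is defined in the next two sections, and $C$ is an absolute constant.

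| Different votes $s$ | Nanson | Baldwin |
|---|---|---|
| $1$ | unbounded, for each $m\ge 50$ | between $m/2$ and $m-1$ |
| $2$ | $\Omega(m^2/\log^{3/2}m)$ | at most $3$ |
| $m^\alpha$, for fixed $0<\alpha<1$ | $m^{2-3\alpha/2+o(1)}$ | $1+o(1)$ |
| $Cm\log m$ | $O(1)$ | $1+o(1)$ |

These results separate two rules that are usually treated together. With three candidates and weighted votes, Nanson's rule is the easier one to manipulate. With many candidates, it can require far more coordination than Baldwin's. Indeed, an optimal manipulation of Nanson's rule can need $\Omega(m^2)$ different votes. Up to a constant factor, no rule based on pairwise margins can need more. This obstacle remains even if the manipulators have unlimited computing power.

## Preliminaries

A *vote* is a linear order on a set $\mathcal C$ of $m\ge3$ candidates. A *profile* $Q$ is a finite collection of votes with positive real weights, and its *weight* is the sum of these. It is *unweighted* if all weights are integers, so that they count voters. We write $P+Q$ for the union of two profiles, and $\log$ for the binary logarithm.

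The *margin* $x_Q(u,v)$ is the weight ranking $u$ above $v$ minus the weight ranking $v$ above $u$. For any skew-symmetric matrix $x$ and set $S\subseteq\mathcal C$, put
$$x(u,S)=\sum_{v\in S}x(u,v).$$
When $u\in S$, we call this the *score* of $u$ in $S$. Scores in $S$ sum to zero. For a profile restricted to $S$, the score is twice the difference between the Borda score of $u$ and the average Borda score.

We use three standard tools. The first is due to McGarvey (1953) and Erdős and Moser (1964).

**Lemma 1.** *Let $X_1,Y_1,\dots,X_k,Y_k$ be pairwise disjoint sets of candidates. There are two votes of weight $1/2$ each that give every member of $X_i$ margin $1$ over every member of $Y_i$, for all $i$, and tie all other pairs.*

**Proof:** Fix an order within each set and within the set $O$ of other candidates. Take
$$X_1\succ Y_1\succ\dots\succ X_k\succ Y_k\succ O,$$
$$\mathrm{rev}(O)\succ \mathrm{rev}(X_k)\succ \mathrm{rev}(Y_k)\succ\dots\succ \mathrm{rev}(X_1)\succ \mathrm{rev}(Y_1).\qquad\Box$$

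In particular, every skew-symmetric matrix is the margin matrix of a profile. The weights can be taken rational if the matrix is rational.

The second tool is sampling, often called Maurey's method.

**Lemma 2.** *For every profile $Q$ of weight $1$ and every integer $k\ge1$, there is a profile $Q_0$ of weight $1$ with at most $k$ different votes such that all entries of $x_Q-x_{Q_0}$ have absolute value at most $2\sqrt{(\ln m)/k}$.*

**Proof:** Draw $k$ votes independently from $Q$ and give each weight $1/k$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2/m^2$. There are fewer than $m^2/2$ pairs. $\Box$

The third is Khintchine's inequality. For a real vector $v$ and a uniformly random vector $\sigma$ of signs,
$$\tfrac12\|v\|_2\le \mathbb E\,|\langle v,\sigma\rangle|\le\|v\|_2. \tag{1}$$

## Nanson's and Baldwin's Rules

Both rules work in rounds, computing scores within the set of remaining candidates. *Nanson's rule* removes every candidate with a negative score, and stops when there is none. *Baldwin's rule* removes one candidate of lowest score, breaking ties by a fixed order, and stops when one candidate is left. We say that $p$ *wins* if $p$ is the only candidate left.

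Given a profile $P$ of non-manipulators and a candidate $p$, a *manipulation* is a profile $Q$ such that $p$ wins in $P+Q$.

**Definition.** For a rule $r$, let $\rho_r(m,s)$ be the infimum of the numbers $\rho\ge1$ with the following property. In every election with $m$ candidates, if $p$ has a manipulation of weight $w$, then $p$ has one of weight at most $\rho w$ with at most $s$ different votes. If there is no such number, $\rho_r(m,s)=\infty$.

We write $\rho_N$ for Nanson's rule and $\rho_B$ for Baldwin's. Scaling all weights does not change the winner, so we may take $w=1$. By Carathéodory's theorem, any profile has the same margins as one of the same weight with at most $\binom m2+1$ different votes. Hence
$$\rho_N(m,s)=\rho_B(m,s)=1\qquad\text{for } s>\tbinom m2. \tag{2}$$

For comparison, the Borda rule has $\rho(m,2)\le2$. Take two votes of weight $1$ that put $p$ first and the others in opposite orders. They give $p$ a lead of $m$ Borda points over every rival, whereas a profile of weight $1$ gives a lead of at most $m-1$.

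## Manipulation with Few Different Votes

Our main result is the following lower bound. The parameter $q$ can be chosen to suit $s$.

**Theorem 1.** *Let $q$ and $s$ be positive integers with $q\le m/50$ and $s\le mq/10$, and put*
$$\varepsilon=10^{-8}\,\frac{m^{2-10s/q}}{q^{3/2}}.$$
*There are an unweighted election with $m$ candidates, a candidate $p$ and an integer $k\ge1$ such that, under Nanson's rule:*

- *$k$ unweighted manipulators can make $p$ win;*
- *$p$ is eliminated whenever the manipulators have weight at most $(1+\varepsilon)k$ and cast at most $s$ different votes.*

*In particular, $\rho_N(m,s)\ge1+\varepsilon$.*

The idea is to keep almost every candidate exactly at the average in every round, and to make any premature elimination fatal to $p$. Since scores sum to zero, the coalition cannot give all these candidates a comfortable surplus. It must reproduce a prescribed table of partial scores almost exactly, and a few votes cannot do that for every table.

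**Proof:** Let $L=\lfloor(m-1)/2\rfloor$, so that $L\ge0.48m\ge24q$. The candidates are $p$, $f_1,\dots,f_L$ and $h_1,\dots,h_L$, together with a dummy if $m$ is even. We call $\{f_t,h_t\}$ *layer* $t$, and put
$$S_t=\{p\}\cup\{f_j,h_j:t\le j\le L\}.$$

*Step 1: the basic margins.* Define a skew-symmetric integer matrix $B$ by adding up the following arcs for $t=1,\dots,L$:
$$f_t\xrightarrow{2}p,\qquad p\xrightarrow{2}h_t,\qquad f_{t+1}\xrightarrow{2}f_t,\qquad h_{t+1}\xrightarrow{1}f_t,\qquad h_t\xrightarrow{1}f_{t+3}.$$
An arc $u\xrightarrow{w}v$ adds $w$ to $B(u,v)$ and subtracts $w$ from $B(v,u)$. Any $f_j$ or $h_j$ with $j>L$ is read as $p$.

Let $p\in S\subseteq S_1$. Write $[u]=1$ if $u\in S$ and $[u]=0$ otherwise, treating candidates with index below $1$ as absent. For $1\le t\le L$,
$$\begin{aligned}B(f_t,S)&=2+2[f_{t-1}]-2[f_{t+1}]-[h_{t+1}]-[h_{t-3}],\\ B(h_t,S)&=-2+[f_{t-1}]+[f_{t+3}].\end{aligned}\tag{3}$$
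Thus, for $t\le L-2$, the scores in $S_t$ are as follows:

- $f_t$ and $h_t$ have score $-1$;
- $f_{t+1}$ and $f_{t+2}$ have score $1$;
- every other candidate has score $0$. For $p$, this follows because scores sum to zero.

For $t=L-1$ and $t=L$, it is still exactly $f_t$ and $h_t$ that have negative scores. So Nanson's rule, run on $B$ from $S_1$, removes one layer per round and elects $p$.

If there is a dummy, everyone has margin $2$ over it in $B$. It is then the only candidate with a negative initial score, and all the others have positive scores. It leaves alone in a preliminary round, which we do not count.

*Step 2: the elimination order is forced.* Let $y$ be skew-symmetric with $|y(u,S)|<M$ for all $u$ and $S$. Suppose that $p$ is never eliminated when the margins are $MB+y$. We claim that
$$y(u,S_t)\ge0\qquad\text{for all }1\le t\le L-3\text{ and }u\in S_{t+3}.\tag{4}$$

Any nonzero score under $B$ has the same sign under $MB+y$. In particular, round $1$ starts with $S_1$. Suppose that round $t\le L-3$ starts with $S_t$, and let $S$ be the set of survivors. Then $f_{t+1}\in S\subseteq S_{t+1}$. We show that $S=S_{t+1}$.

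Suppose first that some $f_j$ with $t+1<j\le L$ is missing from $S$. We show by induction that, for $S$ and every later set of survivors $T$, there is an $i<j$ with $f_i\in T\subseteq S_i$. For $S$ we take $i=t+1$. Given $T$ and $i$, there are two cases.

- If $f_{i+1}\notin T$, then (3) gives $B(f_i,T)\ge1$. So $f_i$ survives, and the same $i$ works in the next round.
- If $f_{i+1}\in T$, then $i+1<j$. Now (3) gives $B(f_{i+1},T)\ge1$ and $B(h_i,T)\le-1$. So the next set contains $f_{i+1}$ but not $h_i$. We keep $i$ if $f_i$ survives, and use $i+1$ otherwise.

In both cases somebody has a positive score, so somebody else has a negative score and is eliminated. The rule therefore never stops, which is impossible.

Hence $S$ contains $f_{t+1},\dots,f_L$. We have $B(p,S_{t+1})=0$, and $B(p,h_j)\ge1$ for every $j\le L$. If any $h_j\in S_{t+1}$ were missing from $S$, we would have $B(p,S)\le-1$, and $p$ would be eliminated. So $S=S_{t+1}$.

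Every $u\in S_{t+3}$ therefore survives round $t$. As $B(u,S_t)=0$, this proves (4).

*Step 3: the coalition must match a target.* Let $d=\lfloor L/(2q)\rfloor\ge12$. Define *checkpoints* $t_l=4+ld$ for $l=0,\dots,q$. They satisfy $t_l\le L-3$. We partition $S_1$ into the following sets:

- $Z$ consists of layers $t_l-3,\dots,t_l+2$, for all $l=0,\dots,q$;
- $K_l$ consists of layers $t_{l-1}+3,\dots,t_l-4$, for each $l=1,\dots,q$;
- $A=S_{t_q+3}$.

Then
$$|A|\ge L-11\ge \frac m5,\qquad |K_l|=2(d-6)\ge d\ge\frac{m}{10q}.$$
Call a vote *tidy* if it ranks $Z$ below the rest of $S_1$, with later layers of $Z$ above earlier ones.

Let $Q^*$ be a profile of weight $1$ consisting of tidy votes. We choose it in Step 5. Let $M$ be an integer, and let the non-manipulators $P$ have margins $MB-x_{Q^*}$. By Step 1, $Q^*$ is a manipulation.

Now let $\gamma\ge0$ satisfy $m(2+\gamma)<M$. Let $Q$ be any profile of weight at most $1+\gamma$ such that $p$ is not eliminated in $P+Q$. Then (4) applies to $y=x_Q-x_{Q^*}$.

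Consider a checkpoint $t$. By (4), only the six candidates $u\in S_t\setminus S_{t+3}$ can have $y(u,S_t)<0$. Each of these has $y(u,S_{t-3})\ge0$, again by (4). Moreover, $Q^*$ unanimously ranks $u$ above each of the six candidates $v\in S_{t-3}\setminus S_t$, so $y(u,v)\le\gamma$. Hence $y(u,S_t)\ge-6\gamma$. Since scores sum to zero,
$$\sum_{u\in S_t}|y(u,S_t)|\le72\gamma\qquad\text{at every checkpoint }t.\tag{5}$$

Let $J_l=S_{t_{l-1}}\setminus S_{t_l}$, which consists of $K_l$ and twelve members of $Z$. Put $N=q|A|\ge mq/5$, and define the *table* of a profile $Q$ to be
$$\Phi(Q)=\big(x_Q(u,J_l)\big)_{u\in A,\ 1\le l\le q}\in\mathbb R^N.$$
As $y(u,J_l)=y(u,S_{t_{l-1}})-y(u,S_{t_l})$, inequality (5) gives
$$\|\Phi(Q)-\Phi(Q^*)\|_1\le144\,q\gamma.\tag{6}$$

*Step 4: there are many targets.* We show that the tables of tidy profiles of weight $1$ include a cube in $\mathbb R^N$ of side
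$$a=\frac{m}{20q^{3/2}}.$$
Fix signs $z_{ul}\in\{\pm1\}$ for $u\in A$ and $1\le l\le q$. Choose $\sigma\in\{\pm1\}^q$ uniformly. Let $\tau_u=1$ if $\sum_l z_{ul}\sigma_l\ge0$, and $\tau_u=-1$ otherwise. Split $A$ into $A^+$ and $A^-$ according to $\tau$. Let $K^+$ and $K^-$ be the unions of the sets $K_l$ with $\sigma_l=1$ and $\sigma_l=-1$, respectively. Cast a tidy vote of the form
$$A^+\succ K^+\succ A^-\succ K^-\succ Z.$$
Its margin for $u\in A$ over $v\in K_l$ is $(1+\tau_u-\sigma_l+\tau_u\sigma_l)/2$.

The expectation of $\tau_u$ does not depend on $z$, and that of $\sigma_l$ is zero. By symmetry and (1),
$$\mathbb E[\tau_u\sigma_l]=z_{ul}\,\mu,\qquad\text{where}\quad \mu=\frac1q\,\mathbb E\Big|\sum_{i=1}^q\sigma_i\Big|\ge\frac1{2\sqrt q}.$$
The distribution of this vote is a profile of weight $1$. Entry $(u,l)$ of its table is $z_{ul}|K_l|\mu/2$ plus a constant independent of $z$. As $z$ varies, we obtain all vertices of a cube of side $|K_l|\mu\ge a$. Mixing these profiles fills the cube.

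*Step 5: few votes miss some target.* Put $\theta=m^{-10s/q}/1000$ and $r=\theta aN$. Call a point of the cube of side $a$ *covered* if it lies within $\ell_1$-distance $r$ of the linear span of the tables of some $s$ votes. There are at most $m^{ms}$ such spans, each of dimension at most $s$.

Fix a span. Its points within distance $r$ of the cube form a set of diameter at most $3aN$. By comparing volumes within the span, a maximal $r$-separated subset of this set has at most $(1+6/\theta)^s\le(7/\theta)^s$ points. Every point covered by the span lies within $2r$ of one of them. An $\ell_1$-ball of radius $2r$ in $\mathbb R^N$ has volume $(4r)^N/N!\le(11\theta a)^N$.

Since $s\le N/2$ and $ms\le(10s/q)(N/2)$, the covered fraction of the cube is at most
$$m^{ms}\,(7/\theta)^{s}\,(11\theta)^N\le\big(847\,\theta\,m^{10s/q}\big)^{N/2}<1.$$
The covered set is closed, so some rational point of the cube is not covered. Tables of single votes are integral, so this point is the table of a tidy profile $Q^*$ of weight $1$ with rational weights.

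Use this $Q^*$ in Step 3, with $\gamma=\varepsilon$ and $M>m(2+\varepsilon)$. Our choices give $r\ge1000\,q\varepsilon$. If a profile of weight at most $1+\varepsilon$ with at most $s$ different votes saved $p$ from elimination, then (6) would show that $\Phi(Q^*)$ is covered. So no such profile exists.

Finally, $P$ can be given rational weights by Lemma 1. Multiplying all weights in $P$ and $Q^*$ by a common denominator $k$ gives the unweighted election. $\Box$

We next read off the bound in three ranges of $s$.

**Theorem 2.** *Let $m\ge50$.*

1. *For $s\le m/(100\log m)$, we have $\rho_N(m,s)=\Omega\big(m^2/(s\log m)^{3/2}\big)$.*
2. *For $s\le m^2/1000$, we have $\rho_N(m,s)\ge1+10^{-8}\,m^{1/2-1000s/m}$.*
3. *$\rho_N(m,1)=\infty$.*

**Proof:** For the first part, take $q=\lceil s\log m\rceil$ in Theorem 1, so that $m^{-10s/q}\ge2^{-10}$. For the second, take $q=\lfloor m/50\rfloor\ge m/100$.

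For the third, take the target $Q^*$ constructed for $q=s=1$. Given any $w_0\ge1$, let $M>m(1+w_0)$. Suppose that a single vote of weight $w\le w_0$ is a manipulation.

If $w\le1$, then (6) with $\gamma=0$ shows that the target is covered, a contradiction. So $w=1+\gamma$ with $\gamma>0$. Let $n=|S_4|\ge43$. In $S_4$, the score vector of every vote of weight $1$ has $\ell_1$-norm $\lfloor n^2/2\rfloor$. The score vector of $Q^*$ has at most this norm. The left side of (5) at $t=4$ is therefore at least $\gamma\lfloor n^2/2\rfloor>72\gamma$, again a contradiction. $\Box$

By the second part, even a factor of $m^{0.49}$ requires $\Omega(m)$ different votes. Together with (2), it also shows that the least $s$ with $\rho_N(m,s)=1$ is $\Theta(m^2)$.

## Approximation Methods

We now give methods that turn a given manipulation into one with few different votes. They do not find a manipulation from scratch.

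### Nanson's rule

The exponent $3/2$ in Theorem 2 is the right one, and the $\Omega(m)$ bound for a constant factor is tight up to a logarithm.

**Theorem 3.** *There is an absolute constant $C$ such that:*

1. *for $C\log m\le s\le m$, we have $\rho_N(m,s)=O\big(m^2((\log m)/s)^{3/2}\big)$;*
2. *for $s\ge Cm\log m$, we have $\rho_N(m,s)=1+O\big(\sqrt{(m\log m)/s}\,\big)$.*

Both methods approximate the scores of the given manipulation, and then repair the error with the following lemma.

**Lemma 3.** *Let $Q$ be a manipulation of Nanson's rule, with successive candidate sets $S_1\supset\dots\supset S_{r+1}=\{p\}$. Let $\Delta>0$, and suppose that $|x_{Q'}(u,S_t)-x_Q(u,S_t)|\le\Delta$ for all $t\le r$ and $u\in S_t$. Then $Q'$ can be made into a manipulation by adding $O(\log m)$ votes of total weight at most $16m\Delta$.*

**Proof:** Let $E_t=S_t\setminus S_{t+1}$ for $t\le r$, and $E_{r+1}=\{p\}$. Consider the skew-symmetric matrix in which, for each $t\le r$, every member of $E_{t+1}$ has margin
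$$w_t=\frac{m+|S_{t+1}|}{|E_t|\,|E_{t+1}|}<2m$$
over every member of $E_t$, and all other pairs tie.

In $S_t$, members of $E_t$ have score at most $-1$, and $p$ has score at least $1$. A member of $E_j$ with $t<j\le r$ has score $(|S_j|-|S_{j+1}|)/|E_j|=1$.

Round each $w_t$ down to a multiple of $2^{-\lceil\log 2m\rceil}$. No score changes by more than $1/2$. The rounded numbers use $O(\log m)$ binary places, whose values sum to less than $4m$.

For each place and each parity of $t$, apply Lemma 1 to the pairs $(E_{t+1},E_t)$ whose digit in that place is $1$, and scale by the place value. This realizes the rounded matrix with $O(\log m)$ votes of total weight at most $8m$.

Multiply these weights by $2\Delta$ and add the votes to $Q'$. In each $S_t$, members of $E_t$ now score no more than under $Q$, and members of $S_{t+1}$ score no less. So the same candidates are eliminated in every round. $\Box$

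**Proof of Theorem 3:** Let $Q$ be a manipulation of weight $1$, with candidate sets $S_t$. Apply Lemma 2 with $k=\lfloor s/3\rfloor$. The error $e=x_Q-x_{Q_0}$ has entries of absolute value at most
$$\eta=2\sqrt{(\ln m)/k}=O\big(\sqrt{(\log m)/s}\,\big).$$

*Part 1.* List the candidates in order of elimination, so that each $S_t$ is a final segment. Cut the list into $q\le m$ nonempty intervals $J_1,\dots,J_q$ of size at most $b=\lceil m/q\rceil$. We correct the error only in its sums over these intervals.

Let $\bar e(X,Y)$ be the average of $e$ over $X\times Y$. For $u\in J_i$ and $l\ne i$, put
$$g_l(u)=\bar e(\{u\},J_l)-\tfrac12\bar e(J_i,J_l).$$
Define $G(u,v)=g_l(u)-g_i(v)$ for $u\in J_i$ and $v\in J_l$ with $i\ne l$. Let $G$ be zero within each interval. Then $G$ is skew-symmetric and $|g_l(u)|\le3\eta/2$. Averaging over $v\in J_l$ shows that
$$G(u,J_l)=e(u,J_l)\qquad\text{for }u\notin J_l.$$

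So at most two intervals contribute to $(e-G)(u,S_t)$: the one containing $u$ and the one cut by $S_t$. Entries of $e-G$ have absolute value at most $4\eta$, so $|(e-G)(u,S_t)|\le8\eta b$. Round each $g_l(u)$ towards zero to a multiple of $\eta2^{-\lceil\log2m\rceil}$. The score error is then at most $\Delta=9\eta b$.

Write the rounded numbers $|g_l(u)|/\eta<2$ in binary. For each $l$ and each binary place, use Lemma 1 twice, scaled by $\eta$ times the place value. Among candidates whose digit is $1$, let those with $g_l(u)>0$ beat $J_l$, and let $J_l$ beat those with $g_l(u)<0$. This realizes the rounded $G$ with $O(q\log m)$ votes of total weight at most $4q\eta$.

Add these votes to $Q_0$ and apply Lemma 3. We obtain a manipulation with $k+O(q\log m)$ votes and weight at most
$$1+4q\eta+144\,m\eta b=1+O(\eta m^2/q).$$
Take $q=\lfloor cs/\log m\rfloor$ for a small absolute constant $c$. If $C$ is large enough, then $q\ge1$ and there are at most $s$ different votes. This gives the stated bound.

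*Part 2.* We use a standard representation of vectors that goes back to Kashin (1977). There are $R=O(m)$ sign vectors $\sigma^1,\dots,\sigma^R\in\{\pm1\}^{\mathcal C}$ such that
$$\frac1R\sum_{i=1}^R|\langle v,\sigma^i\rangle|\ge\tfrac14\|v\|_2\qquad\text{for all }v.\tag{7}$$

To see this, choose them at random. For a unit vector $v$, the summands are independent and subgaussian with an absolute constant. Their average is within $0.1$ of its mean except with probability $2\exp(-\Omega(R))$. By (1) and a union bound, we can make the average lie in $[0.4,1.1]$ on a $0.1$-net of the sphere with at most $21^m$ points. The average is a seminorm in $v$. On the whole sphere it is therefore at most $1.1/0.9$, and hence at least $0.4-0.11/0.9>1/4$.

The left side of (7) is the support function of the convex set $\{\frac1R\sum_i\alpha_i\sigma^i:|\alpha_i|\le1\}$. This set therefore contains the Euclidean ball of radius $1/4$. Each row of $e$ has norm at most $\eta\sqrt m$, so
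$$e(u,\cdot)=\sum_i\alpha_i(u)\,\sigma^i\qquad\text{with}\quad|\alpha_i(u)|\le\beta:=4\eta\sqrt m/R.$$
Write $\alpha_i(u)=\beta\sum_{j\ge1}2^{-j}\tau^{ij}(u)$ with $\tau^{ij}(u)\in\{\pm1\}$. Since $e$ is skew-symmetric,
$$e(u,v)=\beta\sum_{i=1}^R\sum_{j\ge1}2^{-j}\;\frac{\tau^{ij}(u)\sigma^i(v)-\tau^{ij}(v)\sigma^i(u)}2.$$

For fixed $i$ and $j$, divide the candidates into four classes according to the signs $(\tau^{ij}(u),\sigma^i(u))$. The last fraction is zero within a class, and is a constant in $\{0,\pm1\}$ between any two classes. By Lemma 1, it is realized by at most $12$ votes of total weight at most $6$.

Keep only the terms with $j\le\lceil\log(4m^3)\rceil$. They use $O(m\log m)$ votes of total weight at most $6R\beta=24\eta\sqrt m$, and leave a score error of at most $\eta/m$. Add them to $Q_0$ and apply Lemma 3. The resulting manipulation has weight at most $1+24\eta\sqrt m+16\eta$. For large enough $C$, it has at most $s$ different votes. $\Box$

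Lemma 3 has two further uses. Firstly, it gives unweighted versions of these bounds. Round the weights of a manipulation with $s$ votes down to integers, and apply the lemma with $\Delta=s\,2^{\lceil\log2m\rceil}$. The added weights are then integers. The cost is $O(\log m)$ more different votes and $O(sm^2)$ more voters, whatever the size of the election.

Secondly, it shows that the successful coalition in Theorem 1 need not rely on exact ties. Adding the votes from the lemma to $Q^*$, with $\Delta$ arbitrarily small, puts every survivor strictly above the average in every elimination round.

### Baldwin's rule

Under Baldwin's rule a survivor need only stay ahead of the candidate being eliminated, and this is much cheaper to arrange.

**Theorem 4.** *For all $m\ge3$:*

1. *$\rho_B(m,2)\le3$. Moreover, if $k$ unweighted manipulators can make $p$ win, then so can $3k$ who cast at most two different votes.*
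2. *$\rho_B(m,s)\le1+6\sqrt{(\ln m)/(s-2)}$ for $s\ge3$.*
3. *$m/2\le\rho_B(m,1)\le m-1$.*

**Proof:** Let $Q$ be a manipulation of weight $1$. Number the candidates $c_1,\dots,c_m=p$ in order of elimination, and let $S_t=\{c_t,\dots,c_m\}$. For a skew-symmetric matrix $x$ and $i>t$, define the *gap*
$$\Gamma_x(i,t)=x(c_i,S_t)-x(c_t,S_t).$$
Any profile whose gaps are all at least those of $Q$ produces the same elimination order. Indeed, $c_t$ remains lowest in round $t$, and no new candidate ties with it. Writing $d_x(i)=x(c_i,S_i)$, we have
$$\Gamma_x(i,t)=d_x(i)-d_x(t)+\sum_{t\le j<i}x(c_i,c_j).\tag{8}$$

We identify a vote with its margin matrix. Let $U$ be the vote $c_m\succ\dots\succ c_1$. This reverses the elimination order, as in the Eliminate heuristic of Narodytska, Walsh and Xia (2011). Its gaps are $2(i-t)$.

Let $e$ be any skew-symmetric matrix with entries of absolute value at most $\eta>0$. We claim that there are two votes, of weights $\eta$ and $2\eta$, whose combined gaps are at least those of $e$.

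Build a vote $V$ by inserting $c_m,c_{m-1},\dots,c_1$ in turn, as one builds a permutation from its inversion table. When inserting $c_i$, we can give $d_V(i)$ any of the values
$$-(m-i),\ -(m-i)+2,\ \dots,\ m-i.$$
Later insertions do not change it. Since $|d_e(i)|\le\eta(m-i)$, we can ensure that $|\eta\,d_V(i)-d_e(i)|\le\eta$ for all $i$. By (8),
$$\eta\,\Gamma_V(i,t)\ge\Gamma_e(i,t)-2\eta-2\eta(i-t)\ge\Gamma_e(i,t)-4\eta(i-t).$$
Adding $U$ with weight $2\eta$ proves the claim.

For the first part, apply the claim with $e=x_Q$ and $\eta=1$. After scaling, $k$ manipulators cast $V$ and $2k$ cast $U$. For the second, take $s-2$ votes from Lemma 2 and apply the claim to $x_Q-x_{Q_0}$. For the upper bound in the third, every gap of $Q$ is at most $2(m-1)$, so $U$ with weight $m-1$ suffices.

For the lower bound, let $D$ be the margin matrix of a directed cycle. In it, $c_{i+1}$ beats $c_i$ by $1$, with indices modulo $m$, and all other pairs tie. All initial scores are zero. If $c_j$ is removed first, then $c_{j+1},c_{j+2},\dots$ are in turn the unique lowest candidates, and $c_{j-1}$ wins.

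Let $Q^*$ consist of two votes of weight $1/2$ that put $c_1$ last and the others in opposite orders. Give the non-manipulators margins $MD-x_{Q^*}$. For large $M$, a coalition of weight at most $m$ makes $p=c_m$ win exactly when it gets $c_1$ eliminated first.

Before the coalition votes, the score of $c_1$ exceeds every other score by $m$. So $Q^*$, scaled to any weight slightly above $1$, succeeds. A single vote of weight $w$ gives the lowest ranked of the other candidates a gain of at most $2w$ over $c_1$. It therefore needs $w\ge m/2$. $\Box$

## Other Related Work

The closest work is that of Narodytska, Walsh and Xia (2011), extended by Davies et al. (2014). Reductions to identical votes also underlie the tractable three-candidate cases of Copeland and maximin in Conitzer, Sandholm and Lang (2007). Gaspers et al. (2013) showed that identical votes suffice to make a candidate a co-winner under Schulze's rule, for any number of candidates. Durand (2026) uses manipulations in unison in showing that Nanson's and Baldwin's rules have the same manipulability threshold in a random model. We know of no earlier trade-off between coalition size and the number of different votes for either rule.

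Manipulators who can divide their votes were studied for scoring rules by Xia, Conitzer and Procaccia (2010). Koutecký et al. (2026) study bribery and control in divisible electorates.

Several ingredients come from work on realizing majority graphs. Counting profiles to show that many voters are needed goes back to Stearns (1959), and Step 5 is a volume version of that argument. Alon (2002) showed that every tournament can be realized with relative margins $\Omega(1/\sqrt m)$, and Step 4 is a rectangular analogue. These results alone do not bound $\rho_N$, since a coalition is normally free to produce any margins that elect its candidate. Steps 1 to 3 remove that freedom. Combining sampling with a partition to beat the rate $s^{-1/2}$ is a familiar theme in approximation theory (Makovoz 1996).

## Conclusions

Identical votes suffice to manipulate Nanson's rule with three candidates, but no fixed number of different votes gives even a constant-factor guarantee in general. For divisible coalitions seeking an outright win, the worst-case cost of using $m^\alpha$ different votes, with $0<\alpha<1$ fixed, is a factor of $m^{2-3\alpha/2+o(1)}$. Optimal manipulation takes $\Theta(m^2)$ different votes in the worst case. Under Baldwin's rule, two votes cost at most a factor of $3$.

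Some questions remain. Do $O(m)$ different votes give a constant factor for Nanson's rule? Is there a fixed $s$ for which $\rho_N(m,s)$ is finite for all $m$? Finally, our lower bounds use large, carefully balanced electorates. How many different votes are needed when the non-manipulators are few, or vote at random?
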